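# A Short Proof of Alignment and Uniformity on the Hypersphere through Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Isola (2020) showed that, as the number of negative samples grows, the contrastive loss splits into one term minimized by aligned encoders and another minimized by uniform ones. The difficult part is uniformity, which they prove by constructing a minimizing measure and computing its first variation. We replace this with a direct calculation. Once the feature distribution is divided by its own potential, uniformity follows by expanding a square and applying $2ab\le a^2+b^2$ and $\log r\ge 1-1/r$. Elementary bounds on the logarithm also give the limit and its rate in one step. The result is a self-contained proof of the full theorem, whose only ingredient beyond basic measure theory is the Weierstrass approximation theorem.

## 1. Introduction

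Contrastive learning trains an encoder to map related inputs to nearby points of a sphere and unrelated inputs to distant ones. Theorem 1 of Wang and Isola (2020) makes this precise. In the limit of many negatives, the loss is the sum of an *alignment* term and a *uniformity* term. For a feature distribution $\mu$, the latter is

$$\int\log\left(\int e^{u^\top v/\tau}\,d\mu(v)\right)d\mu(u).$$

The substance of the theorem is that the uniform distribution is the only minimizer of this expression.

Without the logarithm, the expression would be a positive definite quadratic form, and completing the square would finish the proof. Jensen's inequality moves the logarithm outside, but it gives an upper bound where a lower bound is needed. The original proof therefore shows that a minimizer exists and that Jensen's inequality is tight at every minimizer. These two steps take up most of its length.

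In this work, we remove both steps. The square can still be completed, provided that it is completed for a reweighted copy of $\mu$.

We contribute the following:

- We prove the uniformity statement, including uniqueness, by one chain of inequalities valid for every $\mu$.
- We derive the whole theorem without weak convergence of measures, variational arguments, spherical harmonics or probabilistic limit theorems. The error bound is $O(1/M)$, which implies the stated $O(M^{-1/2})$.
- As a by-product, we compare the uniformity term quantitatively with the pairwise Gaussian uniformity loss.

## 2. Related Work

**Proofs of the uniformity statement.** Wang and Isola (2020, Appendix A.2) obtain a minimizer from Helly's selection theorem and a convergence theorem for varying measures. They then show by first variation that its potential is almost surely constant, and conclude with cited results on energy minimization. Yi et al. (2025) argue through compactness and an Euler–Lagrange equation. Zhao et al. (2026, Lemma 4) give a self-contained proof that also analyzes minimizers, using the Arzelà–Ascoli theorem and the positivity of the kernel's spherical-harmonic eigenvalues.

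Lu and Steinerberger (2020, Proposition 4) propose a shorter route. They write the kernel as a Gaussian convolution, bound the objective below by an entropy integral over Euclidean space, and minimize that integral on each concentric sphere. In the arXiv version, the lower bound comes from Jensen's inequality for a function that is nonconstant even when $\mu$ is uniform. It is therefore strict at the uniform distribution, and a further argument appears necessary to transfer the minimizer back to the objective. Every inequality in our chain is an equality at the uniform distribution.

**Maximum diversity.** Up to sign, the uniformity term is a similarity-sensitive entropy of order one. Leinster and Roff (2021, Theorem 7.1), extending Leinster and Meckes (2016), prove that such entropies have the same maximum at all nonnegative orders. Together with positive definiteness, this already implies the bound $\int U_\mu^{-1}d\mu\le1$ contained in Proposition 2 below. Their proof also studies maximizing measures. We do not use their theorem, and our contribution is the direct proof rather than that bound.

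**Inverse-degree weights.** Our reweighting adapts a device from graph theory. Substituting the weights $1/(\deg(i)+1)$ into the quadratic program of Motzkin and Straus (1965) gives the bound of Caro (1979) and Wei (1981) on the independence number. This substitution is not ours; as we recall, it underlies the refinement by Harant (1998). The estimate involved is the familiar nonnegativity of a graph Laplacian. The power-series proof of Proposition 1 is also classical (cf. Schoenberg, 1942; Steinwart, 2001).

**Rate of convergence.** The $O(1/M)$ rate is known. Whiteley (2026, Proposition 1) proves it with better constants than ours. We include a short derivation to make the proof complete.

## 3. Preliminaries on the Contrastive Loss

Let $\mathcal S=\mathcal S^{m-1}$ be the unit sphere in $\mathbb R^m$, with uniform probability measure $\sigma$. An *encoder* is a measurable map $f:\mathbb R^n\to\mathcal S$. Data follow a distribution $p_{\rm data}$ on $\mathbb R^n$, and positive pairs follow a distribution $p_{\rm pos}$ on $\mathbb R^n\times\mathbb R^n$.

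**Assumption.** Both marginals of $p_{\rm pos}$ equal $p_{\rm data}$.

This is implied by the symmetry and matching-marginal assumptions of Wang and Isola.

Throughout, $(x,y)\sim p_{\rm pos}$, and the negatives $x^-,x_1^-,x_2^-,\dots$ are drawn from $p_{\rm data}$ independently of each other and of $(x,y)$. For a temperature $\tau>0$ and $M\ge1$ negatives, the contrastive loss is

$$\mathcal L(f;\tau,M)=\mathbb E\left[-\log\frac{e^{f(x)^\top f(y)/\tau}}{e^{f(x)^\top f(y)/\tau}+\sum_{i=1}^M e^{f(x_i^-)^\top f(y)/\tau}}\right].\tag{1}$$

**Bounds on the logarithm.** We will use

$$1-\frac1r\;\le\;\log r\;\le\;r-1\qquad(r>0),\tag{2}$$

where both inequalities are strict unless $r=1$.

## 4. Reweighted Feature Distributions on the Hypersphere

By orthogonal invariance of $\sigma$, the number $Z=\int e^{u^\top v/\tau}d\sigma(v)$ does not depend on $u\in\mathcal S$. For a Borel probability measure $\mu$ and a finite signed Borel measure $\eta$ on $\mathcal S$, define the *kernel*, *potential* and *energy* by

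$$K(u,v)=\frac{e^{u^\top v/\tau}}{Z},\qquad U_\mu(u)=\int K(u,v)\,d\mu(v),\qquad I[\eta]=\iint K(u,v)\,d\eta(u)\,d\eta(v).$$

With this normalization, $U_\sigma\equiv1$. Both $K$ and $U_\mu$ are continuous and lie between positive constants, so all integrals below are finite and Fubini's theorem applies.

Informally, $U_\mu(u)$ measures how crowded the features are near $u$. Dividing $\mu$ by $U_\mu$ thins out the crowded regions, and the resulting measure has energy at most its total mass. This is what allows us to complete the square.

### 4.1. Bounding the Uniformity Term

We first record that the energy is a sum of squares.

**Proposition 1 (Positivity of the energy).** *Every finite signed Borel measure $\eta$ on $\mathcal S$ satisfies $I[\eta]\ge0$, with equality only for $\eta=0$.*

*Proof.* Given in Appendix A.1. ∎

The next proposition replaces the variational argument.

**Proposition 2 (Reweighting).** *Let $\mu$ be a Borel probability measure on $\mathcal S$, and put $w=1/U_\mu$ and $d\nu=w\,d\mu$. Then*

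$$0\;\le\;I[\nu-\sigma]\;\le\;\int(1-w)\,d\mu\;\le\;\int\log U_\mu\,d\mu.\tag{3}$$

*The last integral vanishes if and only if $\mu=\sigma$.*

*Proof.* Given in Appendix A.1. ∎

### 4.2. The Limit of Many Negatives

**Definition.** The *feature distribution* of an encoder $f$ is the law of $f(x)$. The encoder is *perfectly uniform* when this law is $\sigma$, and *perfectly aligned* when $f(x)=f(y)$ almost surely.

The following is Theorem 1 of Wang and Isola (2020), with the sharper error bound.

**Theorem 1 (Alignment and uniformity).** *For every $\tau>0$ and every encoder $f$,*

$$\lim_{M\to\infty}\big(\mathcal L(f;\tau,M)-\log M\big)=-\frac1\tau\,\mathbb E\big[f(x)^\top f(y)\big]+\mathbb E_x\Big[\log\mathbb E_{x^-}\,e^{f(x^-)^\top f(x)/\tau}\Big].\tag{4}$$

*Write $\mathcal L_\infty(f;\tau)$ for the right-hand side. Then:*

1. *The minimizers of its first term are exactly the perfectly aligned encoders.*
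2. *Provided that some encoder is perfectly uniform, the minimizers of its second term are exactly the perfectly uniform encoders.*
3. *For every $M\ge1$,*
$$\big|\mathcal L(f;\tau,M)-\log M-\mathcal L_\infty(f;\tau)\big|\le\frac{e^{4/\tau}}{M}.$$
*In particular, the error is $O(M^{-1/2})$.*

*Proof.* Given in Appendix A.2. ∎

The order $1/M$ is optimal, since a constant encoder has error $\log(1+1/M)$.

**Relation with the original proof.** The table shows what becomes of each step.

| Step | Wang and Isola (2020) | This paper |
|---|---|---|
| Limit and rate | Strong law, dominated convergence, Berry–Esseen theorem | Inequality (2) and the variance of a mean |
| A minimizer exists | Helly selection, convergence theorem for varying measures | Not needed |
| Its potential is constant | First variation along a sequence of conditional measures | Not needed |
| Positivity of the energy | Cited | Exponential series, Weierstrass approximation |
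| Identification of $\sigma$ | Cited energy minimization theorem | Chain (3) |

**Relation with the pairwise uniformity loss.** Wang and Isola also introduce $\mathcal L_{\rm uniform}(f;t)=\log\mathbb E\,e^{-t\|f(x)-f(x^-)\|^2}$. At $t=1/(2\tau)$, its excess over its value at $\sigma$ is $\log I[\mu]$, where $\mu$ is the feature distribution. The corresponding excess for the second term of (4) is $\int\log U_\mu\,d\mu$. Appendix A.3, which is not needed for Theorem 1, shows that each excess controls the other.

## 5. Discussion

The logarithm in the uniformity term seems to rule out the usual argument for quadratic energies. After reweighting, that argument applies again, and its equality case gives uniqueness. We close with two remarks on scope.

**Beyond the hypersphere.** Proposition 2 uses only that the kernel is symmetric, bounded between positive constants and strictly positive definite on signed measures, and that $U_\sigma\equiv1$. Its proof applies unchanged to any feature space carrying such a kernel and such a probability measure $\sigma$.

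**Finitely many negatives.** The error bound is uniform over encoders, so any minimizer of the loss with $M$ negatives minimizes $\mathcal L_\infty$ to within $2e^{4/\tau}/M$. Our argument does not identify the exact minimizers at finite $M$.

## Appendix A. Proofs and a Further Consequence

Sections A.1 and A.2 contain the entire proof of Theorem 1. They use no result from the works cited above.

### A.1. Proofs for Section 4.1

**Proof of Proposition 1.** For $k\in\mathbb Z_{\ge0}^m$, write $u^k=\prod_j u_j^{k_j}$ and $c_k=\prod_j(\tau^{k_j}k_j!)^{-1}>0$. Multiplying the series for $e^{u_jv_j/\tau}$ gives $e^{u^\top v/\tau}=\sum_k c_k\,u^kv^k$. This converges uniformly on $\mathcal S\times\mathcal S$, because $|u^kv^k|\le1$ and $\sum_kc_k=e^{m/\tau}$. Integrating term by term,

$$I[\eta]=\frac1Z\sum_k c_k\left(\int u^k\,d\eta(u)\right)^2\ge0.$$

If $I[\eta]=0$, then every polynomial has $\eta$-integral zero. Polynomials are uniformly dense in $C(\mathcal S)$ by the Weierstrass approximation theorem, so the same holds for every continuous function. Hence $\eta=0$. ∎

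**Proof of Proposition 2.** Since $K$ is positive and symmetric, and $w(u)w(v)\le\frac12\big(w(u)^2+w(v)^2\big)$,

$$I[\nu]=\iint K(u,v)\,w(u)w(v)\,d\mu(u)\,d\mu(v)\;\le\;\int w^2\,U_\mu\,d\mu=\int w\,d\mu.\tag{5}$$

Expanding the square with $U_\sigma\equiv1$, and then applying (5) and (2), we get

$$I[\nu-\sigma]=I[\nu]-2\int w\,d\mu+1\;\le\;\int\left(1-\frac1{U_\mu}\right)d\mu\;\le\;\int\log U_\mu\,d\mu.$$

The left side is nonnegative by Proposition 1. This proves (3).

Suppose that $\int\log U_\mu\,d\mu=0$, so that equality holds throughout (3). The first equality gives $\nu=\sigma$, by Proposition 1. The last gives $U_\mu=1$ $\mu$-almost everywhere, by the equality case of (2), and so $\nu=\mu$. Hence $\mu=\sigma$. Conversely, $\log U_\sigma\equiv0$. ∎

### A.2. Proof for Section 4.2

**Proof of Theorem 1.** We treat the limit together with its rate, and then the two terms.

**The limit (4) and result 3.** Condition on $(x,y)$ and put

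$$A=\mathbb E_{x^-}e^{f(x^-)^\top f(y)/\tau},\qquad R_0=\frac{e^{f(x)^\top f(y)/\tau}}{A},\qquad R_i=\frac{e^{f(x_i^-)^\top f(y)/\tau}}{A},\qquad R=\frac1M\sum_{i=1}^MR_i.$$

With $c=e^{2/\tau}$, all of $R_0,\dots,R_M$ and $R$ lie in $[1/c,c]$. Conditionally, $R_1,\dots,R_M$ are i.i.d. with mean $1$ and second moment at most $c$. Thus $R-1$ has mean $0$ and second moment at most $c/M$.

The integrand of (1), minus $\log M$, equals

$$-\frac1\tau f(x)^\top f(y)+\log A+\log\left(R+\frac{R_0}M\right).$$

Since $y\sim p_{\rm data}$, the first two summands together have expectation $\mathcal L_\infty(f;\tau)$. For the third, (2) and the identity $1-1/R=(R-1)-(R-1)^2/R$ give

$$(R-1)-c\,(R-1)^2\;\le\;\log R\;\le\;\log\left(R+\frac{R_0}M\right)\;\le\;(R-1)+\frac cM.$$

Its expectation therefore lies in $[-c^2/M,\;c/M]$. This proves result 3, and with it (4).

**Result 1.** The first term equals $-\frac1\tau+\frac1{2\tau}\mathbb E\|f(x)-f(y)\|^2$. It is at least $-1/\tau$, with equality exactly for perfectly aligned encoders. Constant encoders attain this value.

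**Result 2.** If $\mu$ is the feature distribution of $f$, the second term equals $\log Z+\int\log U_\mu\,d\mu$. By Proposition 2, it is at least $\log Z$, with equality exactly for perfectly uniform encoders. If one exists, then $\log Z$ is the minimum and they are precisely the minimizers. ∎

### A.3. Comparing the Two Uniformity Losses

Zhao et al. (2026) note the first inequality below, and their Theorem 2 gives a two-sided comparison for densities uniformly close to $1$. Keeping the slack in (3) gives one for every $\mu$.

**Corollary 1.** *Let $B=e^{1/\tau}/Z$. For every Borel probability measure $\mu$ on $\mathcal S$, the excess $\Delta=\int\log U_\mu\,d\mu$ satisfies*

$$\Delta\;\le\;\log I[\mu]\;\le\;\log\big(1+(1+2B)\Delta\big).$$

*Proof.* The first inequality is Jensen's. For the second, take $w$ and $\nu$ as in Proposition 2, and put

$$a=I[\nu-\sigma],\qquad b=\int(w-1-\log w)\,d\mu.$$

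Both are nonnegative, and (3) gives $a+b\le\Delta$. Pointwise, since $\max(U_\mu,1)\le B$,

$$w-1-\log w=\int_1^w\frac{s-1}{s}\,ds\;\ge\;\frac{(w-1)^2}{2\max(1,w)}\;\ge\;\frac{(w-1)^2\,U_\mu}{2B}.$$

The inequality in (5), applied with $1-w$ in place of $w$, now gives

$$I[\mu-\nu]\le\int(1-w)^2\,U_\mu\,d\mu\le2Bb.$$

By Proposition 1, $\sqrt I$ is a norm. The triangle and Cauchy–Schwarz inequalities yield

$$I[\mu]-1=I[\mu-\sigma]\le\big(\sqrt a+\sqrt{2Bb}\big)^2\le(1+2B)(a+b)\le(1+2B)\Delta.$$

Adding $1$ and taking logarithms completes the proof. ∎
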